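\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\xo}{\mathbf{x}_0}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the absence of relaxation gaps in state-constrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Augier, Korda and Rios-Zertuche on the absence of a gap between a non-convex, state-constrained optimal control problem and its Young measure and occupation measure relaxations. The known proof rests on the superposition principle and on the Filippov--Wa\.zewski theorem. Ours invokes neither: a penalized value function singles out one relaxed trajectory, and a feedback control follows it. We also show that, on open domains, the theorem fails unless the occupation measures satisfy a condition at the boundary.
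\end{abstract}

\section{Introduction}

Replacing trajectories by occupation measures turns an optimal control problem into a linear program. The idea goes back to Young \cite{young} and to Lewis and Vinter \cite{lewisvinter,vinter}, and it underlies the moment-sum-of-squares algorithms of \cite{OCP08}. These algorithms approximate the value of the linear program, so one needs to know when it equals the value of the control problem. In the presence of constraints the two may differ \cite{palladino,AKRgap}.

Augier, Korda and Rios-Zertuche \cite[Th.~4]{AKR} gave a criterion that requires neither convexity nor compact constraint sets. For Lipschitz dynamics there is no gap on an open domain, and there is none on its closure provided that closing the domain does not change the relaxed value. Their proof reduces this to two substantial theorems. The first decomposes an occupation measure into a probability distribution of relaxed trajectories, and the second approximates relaxed trajectories by classical ones.

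To compare two infima, however, one good trajectory is enough. In this note we find that trajectory without decomposing the measure, and we obtain a complete proof from textbook real analysis.

\section{Problem statement}

Let $S\subset\R^n$ be open or closed, $Y\subset S$ a Borel set, $\xo\in S$, $T>0$, and $U$ a nonempty Borel subset of a Euclidean space. The vector field $f$ and the Lagrangian $L$ are Borel functions on $[0,T]\times S\times U$, with values in $\R^n$ and $\R$, and the terminal cost $g\colon\R^n\to\R$ is Borel. We compare three infima. In each of them, only contenders whose cost integrands have integrable positive parts are considered.

The \emph{Young measure relaxation} $\My(S,Y)$ is the infimum of
\[
\int_0^T\!\!\int_U L(t,\gamma(t),u)\,d\nu_t(u)\,dt+g(\gamma(T))
\]
over measurable families $(\nu_t)$ of compactly supported probability measures on $U$ and absolutely continuous curves $\gamma\colon[0,T]\to S$ such that
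\[
\gamma(0)=\xo,\qquad \gamma(T)\in Y,\qquad \gamma'(t)=\int_U f(t,\gamma(t),u)\,d\nu_t(u)\quad\text{a.e.}
\]
The \emph{classical problem} $\Mc(S,Y)$ is obtained by allowing only $\nu_t=\delta_{u(t)}$.

The \emph{occupation measure relaxation} $\Mo(S,Y)$ is the infimum of $\int L\,d\mu+\int g\,d\mu_\partial$ over positive Borel measures $\mu$ on $[0,T]\times S\times U$ and Borel probability measures $\mu_\partial$ on $Y$ such that $\int|f|\,d\mu<\infty$ and
\begin{equation}\label{eq:liouville}
\int(\partial_t\phi+\nabla_x\phi\cdot f)\,d\mu=\int\phi(T,x)\,d\mu_\partial(x)-\phi(0,\xo)
\end{equation}
for all smooth, compactly supported $\phi$ on $[0,T]\times S$. For closed $S$, these test functions are the restrictions of those in $C_c^\infty(\R^{1+n})$. For open $S$, we also require a smooth $\psi\colon S\to\R$, which may depend on $\mu$, such that
\begin{equation}\label{eq:boundary}
\psi\to+\infty\ \text{at every point of }\partial S,\qquad \int|\nabla\psi\cdot f|\,d\mu<\infty .
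\end{equation}

\subsection{Previously known results}

Vinter \cite{vinter} proved that there is no gap under compactness and convexity assumptions. In \cite{AKR}, the equality $\Mo=\My$ is deduced from Bernard's version \cite[Th.~19]{bernard} of the superposition principle. The usual proof of that principle \cite[Ch.~8]{AGS} regularizes the continuity equation, represents the regularized solutions by flows, proves tightness of the resulting measures on path space, and identifies the curves that carry their limit. The equality $\My=\Mc$ is then deduced from the Filippov--Wa\.zewski theorem \cite[Th.~2.3]{FR}, whose usual proof combines the Lyapunov--Aumann convexity theorem with Filippov's existence theorem \cite[Ch.~10]{AF}.

Condition \eqref{eq:boundary} is not written in \cite{AKR}. Without some such condition, the assertion made there about $\Mo$ on open domains is false.

\begin{example}\label{ex:gap}
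Let $S=Y=\R\setminus\{0\}$, $\xo=-1$, $T=2$, $U=[-1,1]$, $f=u$, $L=0$ and $g(x)=-x$. Admissible curves stay negative, so $\Mc=\My=0$. Let $\mu$ be the image of Lebesgue measure on $[0,2]\setminus\{1\}$ under $t\mapsto(t,t-1,1)$, and let $\mu_\partial=\delta_1$. This pair satisfies \eqref{eq:liouville} and has cost $-1$.
\end{example}

\begin{remark}\label{rmk:boundary}
Bernard works on a \emph{complete} Riemannian manifold, so his theorem applies on an open set $S$ when $f$ is $\mu$-integrable for a complete metric on $S$. This implies \eqref{eq:boundary}, because a complete manifold carries a smooth proper function $\psi\geq0$ with bounded gradient. Thus \eqref{eq:boundary} excludes no measure to which the argument of \cite{AKR} applies. It also holds if the state marginal of $\mu$ is carried by a closed subset of $\R^n$ contained in $S$, since $\psi$ can be chosen to vanish near that set. The additional requirement $\int|x|\,d\mu_\partial<\infty$ of \cite{AKR} may be kept or dropped without affecting our results.
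\end{remark}

\subsection{Contributions and outline}

Section \ref{sec:main} states the theorem and reduces it to two inequalities.
\begin{enumerate}
\item The inequality $\My\leq\Mo$ is proved in Section \ref{sec:occupation}, for arbitrary Borel data. This is the main simplification. We insert an explicit value function into \eqref{eq:liouville} and take the limit of one sequence of polygonal curves. No flow, uniqueness theorem, measure on path space or minimax theorem is needed.
\item The inequality $\Mc\leq\My$ is proved in Section \ref{sec:young} by steering towards the relaxed trajectory. The Lyapunov--Aumann theorem is not needed, and neither is Filippov's iteration when $f$ is continuous in $x$.
\end{enumerate}

Testing occupation measures against smooth subsolutions is the duality method of \cite{lewisvinter,vinter,flemingvermes}. The closest earlier work is \cite{gaitsgory,goreac}, which treats state constraints for regular dynamics, by penalization in the case of \cite{goreac}. What we add is a value function defined by polygonal curves, together with a weight built from Lusin's theorem that removes all regularity and growth assumptions. The ideas of Section \ref{sec:young} are classical. They are the extremal aiming of Krasovskii and Subbotin \cite{KS}, the estimate used for one-sided Lipschitz inclusions (see \cite{DFM}), and Filippov's iteration \cite{filippov}. As in \cite{AKR}, we treat the running cost as an extra coordinate and conclude with a cycle of inequalities.

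We use the Jankov--von Neumann selection theorem \cite[Th.~18.1, 21.10]{kechris} in the following form: if $B\subset[0,T]\times\R^d$ is Borel, then its projection $E$ to $[0,T]$ is Lebesgue measurable, and there is a Lebesgue measurable $v\colon E\to\R^d$ with $(t,v(t))\in B$ for all $t\in E$. The word \emph{select} refers to this fact. Measurable functions of $t$ are replaced by Borel representatives when necessary.

\section{Open domains and their closures}
\label{sec:main}

Let $X\subset\Omega\subset\R^n$ be open sets with $\xo\in\Omega$, and put
\[
F(t,x)=\{(f(t,x,u),L(t,x,u)):u\in U\},\qquad t\in[0,T],\ x\in\Omega .
\]
The hypotheses are as follows, with $\dist_H$ the Hausdorff distance.
\begin{enumerate}[label=FW\arabic*.,ref=FW\arabic*,leftmargin=*]
\item\label{FW1} (Growth) For some $\lambda\in L^1(0,T)$ and almost every $t$, we have $|v|\leq\lambda(t)(1+|x|)$ whenever $x\in\Omega$ and $v\in F(t,x)$.
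\item\label{FW2} (Lipschitz dependence) For each $R>0$ there is $k_R\in L^1(0,T)$ such that, for almost every $t$,
\[
\dist_H(F(t,x),F(t,\tilde x))\leq k_R(t)|x-\tilde x|,\qquad x,\tilde x\in\Omega\cap B(0,R).
\]
\item\label{FW3} (Regularity) Either $F$ has closed values, or $f$ is continuous in $x\in\Omega$.
\end{enumerate}

\begin{theorem}[Absence of a gap; cf.\ {\cite[Th.~4]{AKR}}]\label{thm:main}
Assume \ref{FW1}--\ref{FW3}, that $L$ is continuous in $x\in\Omega$, and that $g$ is continuous. Then
\[
\Mc(\Omega,X)=\My(\Omega,X)=\Mo(\Omega,X).
\]
Moreover, if $Y$ is $X$ or $\overline X$ and $\My(\Omega,X)=\My(\overline\Omega,Y)$, then
\[
\Mc(\overline\Omega,Y)=\My(\overline\Omega,Y)=\Mo(\overline\Omega,Y).
\]
\end{theorem}

\begin{remark}
Measurability of the data and \ref{FW3} are implicit in \cite{AKR}, since the Filippov--Wa\.zewski theorem concerns measurable maps with closed values. The second alternative in \ref{FW3} covers further cases, such as open control sets. On $\partial\Omega$ we assume only that $f$ and $L$ are Borel.
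\end{remark}

The theorem follows from two propositions, proved in the next two sections.

\begin{proposition}\label{prop:occupation}
For every open or closed $S$, every Borel $Y\subset S$ and all Borel data, $\My(S,Y)\leq\Mo(S,Y)$.
\end{proposition}

\begin{proposition}\label{prop:young}
Under the hypotheses of Theorem \ref{thm:main}, $\Mc(\Omega,X)\leq\My(\Omega,X)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(S,Y)$ be one of $(\Omega,X)$, $(\overline\Omega,X)$, $(\overline\Omega,\overline X)$. Given a classical contender $(\gamma,u)$, let $\mu$ be the image of Lebesgue measure under $t\mapsto(t,\gamma(t),u(t))$ and let $\mu_\partial=\delta_{\gamma(T)}$. This pair has the same cost. It satisfies \eqref{eq:liouville} by the chain rule and, for open $S$, \eqref{eq:boundary} because $\gamma$ has compact range. With the two propositions, this gives
\[
\My(S,Y)\leq\Mo(S,Y)\leq\Mc(S,Y)\leq\Mc(\Omega,X)\leq\My(\Omega,X).
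\]
In each case of the theorem the two ends are equal.
\end{proof}

\section{From occupation measures to Young measures}
\label{sec:occupation}

Let $\rho$ be a finite Borel measure on a Borel set $Z\subset[0,T]\times\R^n$, let $b\colon Z\to\R^n$ and $h\colon Z\to[0,\infty)$ be Borel and $\rho$-integrable, and let $\mu_\partial$ be a probability measure on $\R^n$. Suppose that
\begin{equation}\label{eq:continuity}
\int(\partial_t\phi+\nabla_x\phi\cdot b)\,d\rho=\int\phi(T,x)\,d\mu_\partial(x)-\phi(0,\xo)
\end{equation}
for all smooth bounded $\phi$ with bounded first derivatives.

A \emph{chain} on $[0,t]$ consists of a step function $z\colon[0,t]\to Z$ and a polygonal curve $\gamma\colon[0,t]\to\R^n$ with $\gamma'(s)=b(z(s))$ a.e. The curve may start anywhere and borrow its velocity from any point of $Z$, but it pays for both liberties. With $d(z,\tilde z)=\min\{1,|z-\tilde z|\}$ and $N\geq1$, its \emph{price} is
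\[
P_N(z,\gamma)=N|\gamma(0)-\xo|+\int_0^t\Big[h(z(s))+N\,d\big(z(s),(s,\gamma(s))\big)\Big]\,ds .
\]
Define the value function
\[
W_N(t,x)=\min\Big\{N,\ \inf\{P_N(z,\gamma):(z,\gamma)\text{ a chain on }[0,t],\ \gamma(t)=x\}\Big\}.
\]
It is nonnegative and nondecreasing in $N$, and $W_N(0,\xo)=0$.

\begin{lemma}\label{lem:value}
For every $N$, we have $\int W_N(T,x)\,d\mu_\partial(x)\leq\int h\,d\rho$.
\end{lemma}

\begin{proof}
Write $W=W_N$ and $A=N(1+T)$. Translating $\gamma$ shows that $W$ is $A$-Lipschitz in $x$. Adding one step to a chain shows that, for $z\in Z$ and $0\leq t\leq t+\tau\leq T$,
\begin{equation}\label{eq:step}
W(t+\tau,x+\tau b(z))\leq W(t,x)+\int_0^\tau\Big[h(z)+N\,d\big(z,(t+s,x+sb(z))\big)\Big]\,ds .
\end{equation}
Fixing one $z$ and using $d\leq1$, we obtain a constant $C$ such that
\begin{equation}\label{eq:onesided}
W(\tilde t,\tilde x)\leq W(t,x)+C(\tilde t-t+|\tilde x-x|)\qquad\text{for }t\leq\tilde t .
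\end{equation}
In particular $W-Ct$ is monotone in $t$ and continuous in $x$, so $W$ is Borel.

Let $\eta$ be a smooth probability density with compact support in $(0,T)\times B(0,1)$. For $0<\eps<1$ put
\[
\phi(t,x)=\int W\big((1-\eps)t+\eps s,\ x+\eps y\big)\,\eta(s,y)\,ds\,dy .
\]
Up to a linear change of time, this is a mollification of a bounded function, so it is admissible in \eqref{eq:continuity}. The average uses later times when $t=0$ and earlier times when $t=T$. Hence \eqref{eq:onesided} gives
\[
\phi(0,\xo)\leq C(1+T)\eps,\qquad W(T,x)\leq\phi(T,x)+C(1+T)\eps .
\]

Fix $z=(t,x)\in Z$. The points averaged in $\phi(t,x)$ lie within $(1+T)\eps$ of $z$. Apply \eqref{eq:step} at each of them, with this $z$ and with step $(1-\eps)\tau$, and average. As $\tau\downarrow0$ we get
\[
\phi\big(t+\tau,x+(1-\eps)\tau b(z)\big)\leq\phi(t,x)+\tau\,(h(z)+A\eps)+O(\tau^2).
\]
Differentiating at $\tau=0$ and using $|\nabla_x\phi|\leq A$, we find
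\[
\partial_t\phi+\nabla_x\phi\cdot b\leq h+A\eps(1+|b|)\qquad\text{on }Z.
\]
Insert these estimates into \eqref{eq:continuity} and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:occupation}]
Let $(\mu,\mu_\partial)$ be a contender of cost less than $a\in\R$. We construct a Young measure contender of cost less than $a$.

\emph{Step 1: reductions.} We may assume that $S$ is closed. Indeed, if $S$ is open, transport the problem by $x\mapsto(x,\psi(x))$ to the graph of $\psi$, with vector field $(f,\nabla\psi\cdot f)$ and the same costs. By \eqref{eq:boundary}, the graph is closed in $\R^{n+1}$ and the new field is integrable. Test functions on the graph pull back to compactly supported ones on $S$, so \eqref{eq:liouville} is preserved. Young measure contenders on the graph project to contenders in $S$.

Let $0\leq\chi\leq1$ be a smooth cutoff equal to $1$ near $0$. Testing \eqref{eq:liouville} with $t\chi(x/R)$ and letting $R\to\infty$ shows that $\mu$ has mass $T$. The same cutoff then extends \eqref{eq:liouville} to smooth bounded $\phi$ with bounded first derivatives.

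We may also assume $L,g\geq0$. Replacing them by $\max\{L,-k\}$ and $\max\{g,-k\}$ lowers no cost and, for large $k$, keeps that of $(\mu,\mu_\partial)$ below $a$. Adding $k$ to both then shifts every cost by $k(T+1)$.

\emph{Step 2: choice of the endpoint.} Disintegrate $d\mu=d\mu_z(u)\,d\rho(z)$, where $z=(t,x)$, and put
\[
\beta(z)=(b(z),\ell(z))=\int_U(f,L)(z,u)\,d\mu_z(u).
\]
On the $\rho$-null set where the integral fails to converge, take $\mu_z$ to be a fixed Dirac mass. Then $\beta$ is Borel on all of $[0,T]\times S$ and $\rho$-integrable, and \eqref{eq:continuity} holds.

Lusin's theorem gives compact sets $K_1\subset K_2\subset\cdots\subset[0,T]\times S$ such that each $\beta|_{K_j}$ is continuous and $\sum_j\int_{K_j^c}(1+|b|)\,d\rho$ is as small as we wish. The set $Z=\bigcup_jK_j$ has full measure, and on it we define the finite function
\[
h=\ell+(1+|b|)\sum_{j\geq1}\one_{Z\setminus K_j}.
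\]
We choose the $K_j$ so that $\int h\,d\rho+\int g\,d\mu_\partial<a$. By Lemma \ref{lem:value} and monotone convergence,
\[
\int\Big(\sup_NW_N(T,x)+g(x)\Big)\,d\mu_\partial(x)<a .
\]
Hence there are $x_*\in Y$ and $c>0$ with $\sup_NW_N(T,x_*)<c<a-g(x_*)$. For each integer $N>c$, take a chain $(z_N,\gamma_N)$ on $[0,T]$ with $\gamma_N(T)=x_*$ and $P_N(z_N,\gamma_N)<c$.

\emph{Step 3: passage to the limit.} Since $h\geq j(1+|b|)$ on $Z\setminus K_j$, we have
\begin{equation}\label{eq:tail}
\int_{\{t:\,z_N(t)\notin K_j\}}\big(1+|b(z_N(t))|\big)\,dt\leq\frac cj\qquad\text{for all }N\text{ and }j.
\end{equation}
As $b$ is bounded on each $K_j$, the velocities $\gamma_N'=b(z_N)$ are uniformly integrable. Moreover,
\[
|\gamma_N(0)-\xo|+\int_0^Td\big(z_N(t),(t,\gamma_N(t))\big)\,dt\leq\frac cN .
\]
By the Arzel\`a--Ascoli theorem we can pass to a subsequence along which $\gamma_N$ converges uniformly to a curve $\gamma$ from $\xo$ to $x_*$, and $z_N(t)\to(t,\gamma(t))$ a.e. Since $S$ is closed, $\gamma$ stays in $S$.

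Each $K_j$ is closed and $\beta|_{K_j}$ is continuous, so
\[
\one_{K_j}(z_N(t))\,\big|\beta(z_N(t))-\beta(t,\gamma(t))\big|\to0\quad\text{a.e.}
\]
By \eqref{eq:tail}, the times with $z_N(t)\notin K_j$ have measure at most $c/j$. Therefore $\beta(z_N(t))\to\beta(t,\gamma(t))$ in measure. Vitali's theorem and Fatou's lemma give
\[
\gamma(t)=\xo+\int_0^tb(s,\gamma(s))\,ds,\qquad \int_0^T\ell(t,\gamma(t))\,dt\leq c .
\]

The mean of an integrable map into $\R^{n+1}$ lies in the convex hull of its range. Thus $\beta(t,\gamma(t))$ is a convex combination of $n+2$ points $(f,L)(t,\gamma(t),u_i)$. Selecting the weights and the $u_i$ as functions of $t$, we get finitely supported measures $\nu_t$ for which $(\gamma,\nu_t)$ is a contender of cost at most $c+g(x_*)<a$.
\end{proof}

\section{From Young measures to classical controls}
\label{sec:young}

\begin{proof}[Proof of Proposition \ref{prop:young}]
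Let $(\gamma,\nu_t)$ be a contender for $\My(\Omega,X)$. Choose $r>0$ such that $\overline B(\gamma(t),r)\subset\Omega$ for all $t$ and $\overline B(\gamma(T),r)\subset X$. A vector $y\in\R^n\times\R$ will record the deviation in position and in running cost. Let $\pi(y)$ be the point of $\overline B(0,r)\subset\R^n$ nearest to its first component, and set
\[
G(t,y,u)=(f,L)(t,\gamma(t)+\pi(y),u)-\int_U(f,L)(t,\gamma(t),v)\,d\nu_t(v).
\]
By \ref{FW1} and \ref{FW2}, there are nonnegative $m,k\in L^1(0,T)$ such that
\begin{equation}\label{eq:G}
\begin{gathered}
|G(t,y,u)|\leq m(t),\qquad \int_UG(t,0,u)\,d\nu_t(u)=0,\\
\dist_H\big(G(t,y,U),G(t,\tilde y,U)\big)\leq k(t)|y-\tilde y| .
\end{gathered}
\end{equation}
After setting $G=0$ on a null set of times, $G$ is Borel and \eqref{eq:G} holds for all $t$.

It suffices to find, for each $0<\eps\leq r$, a measurable control $u$ and an absolutely continuous $y$ with
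\begin{equation}\label{eq:goal}
y'(t)=G(t,y(t),u(t))\ \text{a.e.},\qquad y(0)=0,\qquad \sup_t|y(t)|\leq\eps .
\end{equation}
Indeed, $(\gamma+\pi(y),u)$ is then a classical contender whose endpoint and running cost are within $\eps$ of those of $(\gamma,\nu_t)$, and $g$ is continuous. By \ref{FW3} and the continuity of $L$ in $x$, one of the following two cases occurs.

\emph{Case 1: $G$ is continuous in $y$.} Fix $\sigma>0$ and put $R=\int_0^Tm$. For each $(t,y)$, the zero mean in \eqref{eq:G} gives $v\in U$ with $y\cdot G(t,0,v)\leq0$. The Lipschitz bound then gives $u\in U$ with
\begin{equation}\label{eq:aim}
y\cdot G(t,y,u)<k(t)|y|^2+\sigma .
\end{equation}
Call $u$ \emph{$\delta$-good} at $(t,p)$ if the non-strict form of \eqref{eq:aim} holds for all $y\in\overline B(p,\delta)$. This is a Borel condition on $(t,u)$, since countably many $y$ suffice to check it. For fixed $t$, the sets of $y$ defined by \eqref{eq:aim} as $u$ varies form an open cover of $\overline B(0,R)$. By the Lebesgue number lemma, there is $\delta(t)>0$ such that a $\delta$-good control exists at $(t,p)$ whenever $|p|\leq R$ and $\delta\leq\delta(t)$.

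Given $\delta>0$, divide $[0,T]$ into intervals $[t_j,t_{j+1}]$ on which $m$ has integral at most $\delta$. Starting from $y(0)=0$, treat them in turn. On $[t_j,t_{j+1}]$, select $u(t)$ to be $\delta$-good at $(t,y(t_j))$ when possible, and give it a fixed value otherwise. Then solve $y'=G(t,y,u(t))$ there. A solution exists by Carath\'eodory's theorem, as the right-hand side is measurable in $t$, continuous in $y$, and bounded by $m(t)$.

We have $|y|\leq R$, and $|y(t)-y(t_j)|\leq\delta$ on $[t_j,t_{j+1}]$. If $E_\delta$ is the measurable set of times at which no good control was available, it follows that
\[
\tfrac12\big(|y|^2\big)'\leq k|y|^2+\sigma+R\,m\,\one_{E_\delta}\quad\text{a.e.}
\]
By Gronwall's inequality,
\[
\sup_t|y(t)|^2\leq2\,e^{2\int_0^Tk}\Big(\sigma T+R\int_{E_\delta}m\Big).
\]
Since $t\notin E_\delta$ when $\delta\leq\delta(t)$, the last integral tends to $0$ with $\delta$, by dominated convergence. Taking first $\sigma$ and then $\delta$ small gives \eqref{eq:goal}.

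\emph{Case 2: the sets $G(t,y,U)$ are closed.} Put $\kappa(t)=\int_0^tk$, $\alpha=\eps e^{-\kappa(T)}$ and $y_0=0$. Case 1 applies to the frozen field $G(t,0,u)$, which satisfies \eqref{eq:G} and does not depend on $y$. It gives $y_1$ with $y_1(0)=0$, $y_1'\in G(t,y_0,U)$ and $|y_1|\leq\alpha$. Given $y_i'\in G(t,y_{i-1},U)$, use \eqref{eq:G} and closedness to select $u_i$ with
\[
|G(t,y_i,u_i)-y_i'|\leq k\,|y_i-y_{i-1}|\quad\text{a.e.},
\]
and let $y_{i+1}(t)=\int_0^tG(s,y_i(s),u_i(s))\,ds$. By induction,
\[
|y_{i+1}(t)-y_i(t)|\leq\alpha\,\kappa(t)^i/i!\,.
\]
Hence $y_i$ converges uniformly to some $y$ with $|y|\leq\eps$, and $y_i'\to y'$ almost everywhere and in $L^1$. The Lipschitz bound and closedness give $y'\in G(t,y,U)$ a.e. Selecting a corresponding control yields \eqref{eq:goal}.
\end{proof}

\section{Conclusion and open questions}

The two relaxations can be compared with one value function and one sequence of polygonal curves, whatever the regularity of the data. The Lipschitz and growth hypotheses serve only to follow a relaxed trajectory inside an open set. We have not treated the separate inward pointing criterion \cite[Th.~8]{AKR}, although Proposition \ref{prop:occupation} can replace the superposition principle there too. We do not know whether Proposition \ref{prop:young} holds when $f$ is discontinuous in $x$ and, at the same time, $F$ has non-closed values. That case is covered neither by our proof nor by that of \cite{AKR}.

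\end{document}
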